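# Smooth Convex Optimization with Noisy Values and an Inexact Helper

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search guided by a helper whose function differences are wrong by $\delta$ is guaranteed to converge only to an accuracy floor. We ask how many noisy evaluations of the true objective are needed to go lower, when polynomially many helper calls are free. The objective is convex and $L$-smooth in high dimension $d$, with a minimizer in a ball of radius $R$. Evaluations have variance at most $\sigma^2$, and the target suboptimality $\varepsilon$ is a small fraction of $LR^2$. Once $\delta$ exceeds, by a logarithmic factor, the level at which the helper suffices alone, every algorithm needs
$$\Omega\!\left(\frac{d^2\sigma^2}{\varepsilon^2}\,\min\Big\{1,\frac{LR^2\delta}{\varepsilon^2}\Big\}^2\right)$$
evaluations. A method that runs random search on the helper's error matches this bound up to a factor $\log^4 d$, provided $\sigma\ge\delta$ and $\varepsilon\gtrsim R\sqrt{L\delta}\,\log d$. For $\varepsilon\le R\sqrt{L\delta}$, our lower bound equals the classical one without a helper, even where the helper determines an $\varepsilon$-minimizer.

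## 1 Introduction

Zeroth-order methods often have two sources of information. One is the objective itself, observed through experiments that are unbiased but noisy and expensive. The other is a helper, such as a simulator or a reward model, which is cheap but systematically wrong.

Chayti, El Bakkali El Kadi, Saadi and Jaggi [1] analyze random search with each source separately. With noisy values and a smooth average objective, their method converges at a cost cubic in the dimension. With a helper whose differences are accurate to $\delta$, it reaches gradient norm $O(\sqrt{dL\delta})$. For a convex objective and a point within distance $O(R)$ of a minimizer, this certifies suboptimality $O(R\sqrt{dL\delta})$.

It is not clear that the two sources can be usefully combined. Subtracting the helper from an evaluation does not cancel the sampling noise. The helper's error can also change arbitrarily from point to point, so we cannot expect to learn it from a few evaluations.

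We show that, for smooth convex objectives, a combination does help, and we locate the limit of this help. The algorithm uses the evaluations to *move to a place where the smoothed error is flat*, and it reads the helper's gradient there. For noise level $\sigma\ge\delta$, this is optimal up to logarithms down to accuracy about $R\sqrt{L\delta}$, which is the floor above with $\sqrt d$ removed. Below that accuracy, unless the helper is within a logarithmic factor of sufficing alone, $\Omega(d^2\sigma^2/\varepsilon^2)$ evaluations are again necessary.

## 2 Related Work

**Optimization with a helper alone.** Belloni et al. [2] minimize a convex function to accuracy $O(\varepsilon)$ with polynomially many values that have uniform error $\varepsilon/d$. Singer and Vondrák [3] proved lower bounds for this model. Risteski and Li [4] showed that the largest tolerable error for normalized Lipschitz problems is $\max\{\varepsilon^2/\sqrt d,\ \varepsilon/d\}$, up to logarithms. Admissible errors for highly smooth classes are studied in [5]. The closest antecedents of our lower bound are [3, 4]. We borrow their device of hiding a direction behind a radial function. Their models have no second, unbiased oracle.

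**Optimization with noisy values alone.** Gradient estimates from random directions go back to [6, 7], among others. Shamir [8] proved the lower bound $\Omega(d^2\sigma^2/\varepsilon^2)$ for smooth convex problems. Xia and Yuan [9] recently proved nonconvex lower bounds that allow reuse of samples. For exact values they reduce the replies to linear measurements, as we do.

**Methods with several oracles.** Directional hints are exploited in [10], and a known component of the gradient in [11]. Our helper need not supply a useful direction at the current point. Oracles with adjustable accuracy and cost are studied in [12, 13].

**Borrowed techniques.** Our outer loop is multilevel Monte Carlo [14]. Paing and Jacot [13] use it to make convex optimization about as cheap as one accurate gradient. The filter in Section 3.2 comes from the proof of Pisier's $K$-convexity estimate [15]. Steering a walk by the conditional expectation of its final value is familiar from the Föllmer drift [16] and from computational concentration of measure [17].

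**Contributions in context.** To our knowledge, the following results are new.

- **A lower bound for the two oracles together** (Theorem 5.1). It covers randomized algorithms with unrestricted query points and arbitrary reuse of samples.
- **A matching algorithm** (Theorem 4.2 and Corollary 5.2). It is optimal up to $\log^4 d$ in the range given in the abstract.
- **A jump at high accuracy** (Section 5.2). If $\varepsilon\le LR^2/d$, raising the error of a deterministic helper from order $\varepsilon/d$ by a logarithmic factor raises the cost from zero to $\Omega(d^2\sigma^2/\varepsilon^2)$.

## 3 General Algorithmic Framework

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. All oracles are measurable, and the problem parameters are known.

### 3.1 Assumptions

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^\star$ with $\|x^\star\|\le R$.

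**Assumption 2 (Samples).** For all $x$, we have $\mathbb E f_\xi(x)=f(x)$ and $\operatorname{Var} f_\xi(x)\le\sigma^2$. An *evaluation* returns $f_\xi(x)$ at a chosen point, for either a fresh independent sample $\xi$ or one drawn earlier.

**Assumption 3 (Helper).** A *helper call* at $(x,y)$ returns $h(x)-h(y)$, where
$$\mathbb E\,\big|h(x)-h(y)-(f(x)-f(y))\big|\le\delta,\qquad\delta>0 .$$
The function $h$ is either deterministic or redrawn independently at each call.

The last two assumptions are the oracle conditions of [1, Sections 4.1 and 6]. Neither $f_\xi$ nor $h$ has to be convex or smooth.

An algorithm *solves the problem with budget $(N,Q)$* if it makes at most $N$ evaluations and at most $Q$ oracle calls of both kinds, and on every instance its output satisfies $f(\hat x)-f(x^\star)\le\varepsilon$ with probability at least $2/3$. We write
$$\kappa=\frac{LR^2}{\varepsilon},\qquad \lambda=\frac{LR^2\delta}{\varepsilon^2},\qquad k=d\,\min\Big\{\frac{\kappa\delta^2}{\varepsilon^2},\ \frac\delta\varepsilon,\ 1\Big\},\qquad p=\lceil\log_2(4d)\rceil .$$
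The number $k$ measures how far the helper is from sufficing alone. The condition $\lambda\le1$ means $\varepsilon\ge R\sqrt{L\delta}$.

### 3.2 Gaussian directions

Let $Z\sim\mathcal N(0,I_d)$. For $\tau>0$ and $|\theta|<1$, define
$$P_\tau u(z)=\mathbb E\,u(z+\sqrt\tau Z),\qquad U_\theta u(z)=\mathbb E\,u\big(\theta z+\sqrt{1-\theta^2}\,Z\big).$$
We also write $f_\rho(x)=\mathbb E f(x+\rho Z)$.

Lemma A.2 provides finitely many nodes $\theta_i\in[-\frac12,\frac12]$ and weights $c_i$ such that
$$\sum_i|c_i|\le2p,\qquad\sum_ic_i\theta_i=1,\qquad\sum_ic_i\theta_i^n=0\quad(2\le n\le p).\tag{1}$$
Define the filter $\mathcal A=\sum_ic_iU_{\theta_i}$. It makes the gradient of a smooth function nearly constant at typical Gaussian points. It enlarges a bounded error by a factor of at most $2p$.

### 3.3 Translation invariance and the helper's error

As in [1], we use only differences between two symmetric points. Let $H(x,y)$ be the center of five helper calls, as defined in Lemma A.1. Its root-mean-square error is at most $12\delta$.

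Fix a point $x$ and a scale $\rho$, and set
$$\varphi(y)=\tfrac12\big[f(x+\rho y)-f(x-\rho y)\big],\qquad\psi(y)=\tfrac12\,\mathbb EH(x+\rho y,x-\rho y)-\varphi(y).$$
Then $|\psi|\le6\delta$. We want to estimate
$$g=\mathbb E\nabla\varphi(Z)=\rho\nabla f_\rho(x).$$

The helper alone gives unbiased estimates of $\varphi+\psi$. Adding two evaluations on a fresh sample gives
$$\hat\psi(y)=\tfrac12\big[H(x+\rho y,x-\rho y)-f_\xi(x+\rho y)+f_\xi(x-\rho y)\big].$$
This has mean $\psi(y)$ and second moment at most $(6\delta+\sigma)^2$.

A *probe at $y$* draws $i$ with probability $|c_i|/\|c\|_1$, draws $Z$, and returns
$$X=\|c\|_1\operatorname{sign}(c_i)\,\hat\psi\big(\theta_iy+\sqrt{1-\theta_i^2}\,Z\big).$$
With $B=12p\delta$ and $\nu=2p(6\delta+\sigma)$, we have
$$\mathbb EX=\mathcal A\psi(y),\qquad|\mathcal A\psi|\le B,\qquad\mathbb EX^2\le\nu^2.\tag{2}$$

### 3.4 Algorithm

> **Algorithm 1: Random search on the helper's error**
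>
> **Input:** a point $x$, a scale $\rho$, and a tolerance $a>0$.
>
> 1. If $a\ge6\delta$, set $m=1$ and $(z,\tau)=(0,1)$, and go to step 5. Otherwise set $m=\lceil B^2\nu^2/a^4\rceil$ and $\eta=1/(2\nu\sqrt m)$.
> 2. Draw $J$ uniformly from $\{0,\dots,m-1\}$. Set $(z_0,\tau_0)=(0,1)$.
> 3. For $j=0,\dots,J-1$, keep the state unchanged if $\tau_j<\frac12$. Otherwise draw $s_j\sim\mathcal N(0,I_d)$ and take a probe $X_j$ at $z_j+\sqrt{\tau_j}\,s_j$. Let $Y_j$ be $\eta X_j$ clipped to $[-\frac12,\frac12]$, and set
> $$z_{j+1}=z_j+Y_js_j,\qquad\tau_{j+1}=\tau_j-Y_j^2 .$$
> 4. If $\tau_J<\frac12$, return to step 2. Otherwise set $(z,\tau)=(z_J,\tau_J)$.
> 5. Using only the helper, return a Monte Carlo estimate of $\nabla P_\tau\mathcal A(\varphi+\psi)(z)$ with mean error at most $a$ (Appendix B.3).

The walk climbs the smoothed error. That error is bounded, so its gradient must be small at most steps.

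### 3.5 General one-step bound

A usual analysis of random search pays a second-order term proportional to $d$ at each step. Algorithm 1 removes from the smoothing as much variance as the step adds, and this cancels that term.

**Lemma 3.1 (One-step bound).** Let $\tau\in[\frac12,1]$, and suppose that $\operatorname{Var}u(z+\sqrt\tau Z)\le V^2$. Let $s\sim\mathcal N(0,I_d)$. Let $Y$ be a real random variable, possibly dependent on $s$, with $|Y|\le\frac12$ and $\mathbb E[Y^2\mid s]\le\omega^2$. Then
$$\Big|\mathbb E\,P_{\tau-Y^2}u(z+Ys)-P_\tau u(z)-\big\langle\nabla P_\tau u(z),\mathbb E[Ys]\big\rangle\Big|\le3V\omega^2 .$$

## 4 Optimization Below the Helper's Floor

### 4.1 Estimating a smoothed gradient

**Proposition 4.1 (Gradient estimate).** Suppose that Assumptions 1–3 hold, $\|x\|\le R$, $0<\rho\le R$, and $\alpha\ge500p\sqrt{L\delta}$. Run Algorithm 1 five times with $a=\alpha\rho/204$, and let $\hat g$ be the center of the five outputs divided by $\rho$. Then
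$$\mathbb E\|\hat g-\nabla f_\rho(x)\|^2\le\alpha^2 .$$
The expected number of evaluations is at most
$$C\,p^4\,\frac{\delta^2(\sigma^2+\delta^2)}{(\alpha\rho)^4},$$
and it is zero if $\alpha\rho\ge1224\,\delta$.

For a given $\rho$, the dimension enters this cost only through $p$.

### 4.2 Total complexity

**Theorem 4.2 (Upper bound).** Suppose that Assumptions 1–3 hold, $\kappa\ge1$, and $\lambda\le c/p^2$. Then the problem can be solved with
$$N\le C\,p^4\,\frac{d^2(\sigma^2+\delta^2)}{\varepsilon^2}\,\lambda^2$$
evaluations and at most $Q_0$ calls in total, where $Q_0$ is a fixed polynomial in $d$, $\kappa$ and $\sigma/\varepsilon$. If also $k\le c$, no evaluations are needed.

**Discussion.** The cost in Proposition 4.1 grows faster than $\alpha^{-2}$. A multilevel scheme can therefore use rough gradients at most iterations and accurate ones rarely. The entire run costs a constant multiple of one gradient estimate at accuracy of order $\varepsilon/R$.

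## 5 On the Limits of a Helper

### 5.1 Lower bound

**Theorem 5.1 (Lower bound).** Let $\sigma\ge0$, $\kappa\ge C$, $Q\ge1$ and $k\ge C\log(2Q)$. Every randomized algorithm that solves the problem under Assumptions 1–3 with budget $(N,Q)$ has
$$N\ge c\left(k+\frac{d^2\sigma^2}{\varepsilon^2}\min\{1,\lambda\}^2\right).$$
This holds even if the helper is deterministic, every $f_\xi$ is differentiable, and $f$ is $C\sqrt{L\varepsilon}$-Lipschitz.

The hard objective is the convex envelope of a slightly tilted bowl and a distant well in a hidden direction $w$. At points nearly orthogonal to $w$, the envelope equals the tilted bowl exactly. There an evaluation gives one noisy linear measurement of $w$, and the helper omits the tilt.

By the Lipschitz bound, the theorem also holds for the class of convex $G$-Lipschitz functions. In that case take $\kappa=G^2R^2/\varepsilon^2$ and $\lambda=\kappa\delta/\varepsilon$.

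Combining Theorems 4.2 and 5.1 gives the following.

**Corollary 5.2 (Optimal rate).** Suppose that $\kappa\ge C$, $\sigma\ge\delta$, $\lambda\le c/p^2$, and $Q_0\le Q\le\frac12e^{k/C}$. The least $N$ for which the problem can be solved with budget $(N,Q)$ satisfies
$$c\,\frac{d^2\sigma^2\delta^2L^2R^4}{\varepsilon^6}\ \le\ N\ \le\ C\,p^4\,\frac{d^2\sigma^2\delta^2L^2R^4}{\varepsilon^6}.$$

### 5.2 Significance of the results

**The intermediate range.** Up to logarithms, Corollary 5.2 covers
$$R\sqrt{L\delta}\ \lesssim\ \varepsilon\ \lesssim\ \min\big\{(dLR^2\delta^2)^{1/3},\ LR^2\big\}.$$
In this range the optimal error after $N$ evaluations is, up to logarithms,
$$\Big(LR^2\cdot\delta\cdot\frac{d\sigma}{\sqrt N}\Big)^{1/3}.$$
This is the geometric mean of the scale of the initial gap, the helper's error, and Shamir's lower bound on the error without a helper.

For example, take $L=R=\sigma=1$, $\varepsilon=d^{-1/4}$ and $\delta=d^{-3/4}$. The helper alone needs $\exp(\Omega(d^{1/4}))$ calls. Without it, $\Omega(d^{5/2})$ evaluations are needed. With polynomially many helper calls, the optimal number of evaluations is $\tilde\Theta(d^2)$.

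**A jump at high accuracy.** Let $\kappa\ge d\ge C\log(2Q)$, and let the helper be deterministic. For $\delta\le c\varepsilon/d$, the polynomial algorithm of [2] needs no evaluations. For $\delta\ge C\varepsilon\log(2Q)/d$, we have $\lambda\ge1$, so Theorem 5.1 requires $\Omega(d^2\sigma^2/\varepsilon^2)$ of them. The limit on $Q$ is essential, because exhaustive search with the helper succeeds whenever $\delta\le\varepsilon/2$.

**Exact evaluations.** For $\sigma=0$, under the other hypotheses of Corollary 5.2, the optimal number lies between $ck$ and $Cp^4k^2$. When $k\ll\sqrt d/\log^2d$, the whole optimization thus uses fewer exact values than one finite-difference gradient.

## 6 Limitations, Future Work, and Conclusion

**Limitations.** We treat suboptimality for convex $L$-smooth objectives, whereas [1] treats stationarity for a larger class. Our bounds match only in the range of Corollary 5.2. We prove no matching upper bound for $\lambda>c/p^2$, and a gap remains when $\sigma\ll\delta$. The algorithm needs numerical differences from the helper, not only their signs. Its constants and its number of helper calls are large.

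**Future work.** Three questions remain open here: (i) the optimal number of exact evaluations, between $k$ and $k^2$; (ii) a matching upper bound for nonsmooth Lipschitz objectives; and (iii) whether helper comparisons alone give the same rate.

**Conclusion.** For smooth convex problems, a helper that is too inaccurate to use alone can still save a polynomial factor in noisy evaluations. Within the range of Corollary 5.2, the optimal cost is $\lambda^2$ times the classical lower bound $d^2\sigma^2/\varepsilon^2$, up to logarithms. Under the hypotheses of Theorem 5.1, no algorithm beats that bound once $\varepsilon\le R\sqrt{L\delta}$.

---

# Supplementary Materials

## A Preliminaries

We use three standard Gaussian facts.

- **Mehler's formula.** A function $u$ with $\mathbb Eu(Z)^2<\infty$ has an orthogonal Hermite decomposition $u=\sum_{n\ge0}u_n$. For every $s$ and $|\theta|<1$, we have $U_\theta u(s)=\sum_n\theta^nu_n(s)$.
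- **Integration by parts.** $\sqrt\tau\,\nabla P_\tau u(z)=\mathbb E[u(z+\sqrt\tau Z)Z]$. If $|u|\le B$, this vector has norm at most $B$, as testing against a unit vector shows.
- **Poincaré's inequality.** If $u$ is $\ell$-Lipschitz, then $\operatorname{Var}u(Z)\le\ell^2$.

The next two lemmas are classical devices, from [18] and [15] respectively.

**Lemma A.1 (Center of five).** Let $V_1,\dots,V_5$ be independent random vectors with $\mathbb E\|V_i-v\|\le a$. For each $i$, take the smallest closed ball centered at $V_i$ that contains three of the five points. Define the *center* $\hat V$ as the $V_i$ whose ball is smallest, breaking ties by index. Then $\mathbb E\|\hat V-v\|^2\le(12a)^2$.

*Proof.* Let $t$ be the third smallest of the distances $\|V_i-v\|$. The chosen ball has radius at most $2t$, and it contains one of the three points closest to $v$. Hence $\|\hat V-v\|\le3t$.

Markov's inequality and a union bound over triples give $\mathbb P(t>u)\le10(a/u)^3$. Therefore
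$$\mathbb Et^2\le4a^2+\int_{2a}^\infty20a^3u^{-2}\,du=14a^2,$$
and $9\cdot14\le144$. ∎

**Lemma A.2 (Filter weights).** Nodes and weights satisfying (1) exist.

*Proof.* Equip the real polynomials $\Pi$ of degree at most $p$ with the supremum norm on $[-\frac12,\frac12]$. Bernstein's inequality gives $|\Pi'(0)|\le2p\|\Pi\|_\infty$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence there is a finite representation $\Pi'(0)=\sum_ic_i\Pi(\theta_i)$ with $\sum_i|c_i|\le2p$. Apply it to the monomials. ∎

## B Analysis of the General Algorithm

### B.1 Proof of Lemma 3.1

Let $\tilde u(s)=u(z+\sqrt\tau s)$, with Hermite components $\tilde u_n$. Then
$$\tilde u_0=P_\tau u(z),\qquad\tilde u_1(s)=\sqrt\tau\,\langle\nabla P_\tau u(z),s\rangle,\qquad\sum_{n\ge1}\mathbb E\tilde u_n(s)^2\le V^2 .$$
For every $|y|\le\frac12$ and every $s$, Mehler's formula gives
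$$P_{\tau-y^2}u(z+ys)=U_{y/\sqrt\tau}\,\tilde u(s)=\sum_{n\ge0}(y/\sqrt\tau)^n\,\tilde u_n(s).$$
This identity is pointwise, so we may substitute $y=Y$. Since $|Y|/\sqrt\tau\le2^{-1/2}$ and $1/\tau\le2$, the terms with $n\ge2$ have total absolute value at most
$$2Y^2\sum_{n\ge2}2^{-(n-2)/2}\,|\tilde u_n(s)| .$$
Condition on $s$ and then apply Cauchy–Schwarz. The expectation of this quantity is at most $2\sqrt2\,\omega^2V\le3V\omega^2$. ∎

### B.2 Effect of the filter

**Lemma B.1.** Let $\Phi(z)=\|\nabla\mathcal A\varphi(z)-g\|$ and $\ell=pL\rho^2/2$. Then $\Phi$ is $\ell$-Lipschitz and $\mathbb E\Phi(Z)\le\ell$.

*Proof.* The map $\nabla\varphi$ is $L\rho^2$-Lipschitz, and
$$\nabla\mathcal A\varphi=\sum_ic_i\theta_i\,U_{\theta_i}\nabla\varphi .$$
So $\nabla\mathcal A\varphi$ is Lipschitz with constant at most $\sum_i|c_i|\theta_i^2L\rho^2\le\ell$.

In this formula, the degree-$n$ Hermite component of $\nabla\varphi$ is multiplied by $\sum_ic_i\theta_i^{n+1}$. By (1), this multiplier is $1$ for $n=0$ and $0$ for $1\le n<p$. For $n\ge p$, its absolute value is at most $p2^{-p}$. The degree-zero component is $g$, and
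$$\mathbb E\|\nabla\varphi(Z)-g\|^2\le\mathbb E\|\nabla\varphi(Z)-\nabla\varphi(0)\|^2\le L^2\rho^4d .$$
By orthogonality, $\mathbb E\Phi(Z)\le p2^{-p}L\rho^2\sqrt d\le\ell$. ∎

### B.3 Proof of Proposition 4.1

Let $v^*=\nabla P_\tau\mathcal A(\varphi+\psi)(z)$ be the vector estimated in step 5. We first show that
$$\mathbb E\|v^*-g\|\le16a.\tag{3}$$

If $a\ge6\delta$, then $(z,\tau)=(0,1)$. The filter preserves degree-one components, so $v^*=g+\mathbb E[\psi(Z)Z]$. Thus $\|v^*-g\|\le6\delta\le a$, and no evaluations are made.

Now let $a<6\delta$. Then $a<B\le\nu$, so $m\le2B^2\nu^2/a^4$. Consequently
$$\eta^2\nu^2=\frac1{4m},\qquad\frac B{2a^2}\le\eta m\le\frac B{a^2}.\tag{4}$$
Since $500\ge204\sqrt6$, the hypothesis on $\alpha$ gives
$$a^2\ge6p^2L\rho^2\delta=\ell B.\tag{5}$$

Consider one attempt. For the analysis, continue its walk for all $m$ steps, independently of $J$. Define
$$\Omega_j=\{\tau_j\ge\tfrac12\},\qquad v_j=\nabla P_{\tau_j}\mathcal A\psi(z_j).$$
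We always have $\tau_j\ge\frac14$. By (2) and (4), $\mathbb E(1-\tau_j)\le\frac14$, so $\mathbb P(\Omega_j)\ge\frac12$.

**Mean of a step.** Write $\mathbb E_j$ for expectation given the walk up to time $j$, and work on $\Omega_j$. Integration by parts gives $\mathbb E_j[X_js_j]=\sqrt{\tau_j}\,v_j$ and $\|v_j\|\le\sqrt2B$.

Clipping changes $\eta X_j$ by $(|\eta X_j|-\frac12)_+\le\eta^2X_j^2/2$. Given $s_j$, this has mean at most $1/(8m)$. Therefore
$$\mathbb E_j[Y_js_j]=\eta\sqrt{\tau_j}\,v_j+e_j,\qquad\|e_j\|\le\frac1{8m}.\tag{6}$$
Lemma 3.1 applies with $\omega^2=1/(4m)$.

**The error becomes flat.** Apply Lemma 3.1 to $u=\mathcal A\psi$ with $V=B$. On $\Omega_j$, the conditional mean increment of $P_{\tau_j}\mathcal A\psi(z_j)$ is at least
$$\frac\eta{\sqrt2}\|v_j\|^2-\frac{\sqrt2B}{8m}-\frac{3B}{4m}\ \ge\ \frac\eta{\sqrt2}\|v_j\|^2-\frac Bm .$$
Outside $\Omega_j$ the increment is zero. The increments sum to at most $2B$. Hence, by (4),
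$$\mathbb E\big[\mathbf 1_{\Omega_J}\|v_J\|^2\big]\le\frac{3\sqrt2\,B}{\eta m}\le9a^2.\tag{7}$$

**The signal is preserved.** Apply Lemma 3.1 to $u=\Phi$ with $V=\ell$. We have $\|\nabla P_\tau\Phi\|\le\ell$. By (6), the conditional mean increment of $P_{\tau_j}\Phi(z_j)$ is at most
$$\mathbf 1_{\Omega_j}\,\ell\,\big(\eta\|v_j\|+1/m\big).$$
By Lemma B.1, (7), (4) and (5), every $j\le m$ satisfies
$$\mathbb E\,P_{\tau_j}\Phi(z_j)\le\ell\,(2+3a\eta m)\le\frac{5\ell B}a\le5a.\tag{8}$$

Jensen's inequality gives $\|v^*-g\|\le\|v_J\|+P_{\tau_J}\Phi(z_J)$. The accepted state has the law of $(z_J,\tau_J)$ conditioned on $\Omega_J$, and this event has probability at least $\frac12$. Thus (7) and (8) give $\mathbb E\|v^*-g\|\le2(3a+5a)$, which proves (3).

**The Monte Carlo step.** Draw $s\sim\mathcal N(0,I_d)$. Take a probe at $z+\sqrt\tau s$, with $\hat\psi(y)$ replaced by $\frac12H(x+\rho y,x-\rho y)$, and multiply the result by $s/\sqrt\tau$. This uses only the helper, and its conditional mean is $v^*$.

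Since $\|\nabla f(x)\|\le2LR$ and $\rho\le R$, we have $|\varphi(y)|\le3LR^2(1+\|y\|^2)$. Given $(z,\tau)$, the estimate therefore has root-mean-square norm at most
$$Cp\sqrt d\,\big(\delta+LR^2(d+\|z\|^2)\big).$$
Because $\sum_jY_j^2\le1$, Cauchy–Schwarz gives $\|z_J\|^2\le\sum_{j<m}\|s_j\|^2$. The accepted state thus has $\mathbb E\|z\|^2\le2md$. Averaging
$$\big\lceil Cp^2d\,(\delta+LR^2md)^2/a^2\big\rceil\tag{9}$$
independent copies gives mean error at most $a$.

**Accuracy and cost.** Each run has mean error at most $17a$. By Lemma A.1, the center of five runs has root-mean-square error at most $204a=\alpha\rho$.

When $a<6\delta$, each run makes at most two attempts on average, and each attempt uses at most $2m$ evaluations. The expected total is at most $20m\le40B^2\nu^2/a^4$, which is the stated bound. ∎

## C Optimization Below the Floor: Proof of Theorem 4.2

**Parameter choices.** Set
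$$\rho^2=\frac\varepsilon{20Ld},\qquad\alpha_0=\frac\varepsilon{100R},\qquad\alpha_i=2^i\alpha_0 .$$
The function $f_\rho$ is convex, and $f\le f_\rho\le f+\varepsilon/40$. Since $\kappa\ge1$, we have $\rho\le R$, and $\|\nabla f_\rho\|\le3LR$ on the ball of radius $R$. The condition $\lambda\le c/p^2$ makes Proposition 4.1 applicable at every $\alpha_i$. Write $\hat g_i$ for the corresponding estimator.

Let $I$ be the first index with $\alpha_I\rho\ge1224\,\delta$, so that $\hat g_I$ uses no evaluations. Here $k=d\kappa\delta^2/\varepsilon^2\le d$ and
$$\alpha_0\rho=\frac{\varepsilon}{100\sqrt{20\kappa d}} .$$
Hence $2^I\le C\sqrt d$, and $I=0$ if $k\le c$. Put
$$T=\max\big\{8^I,\ \lceil16L^2R^2/\alpha_0^2\rceil\big\},\qquad q_i=8^i/T .$$

**Multilevel estimator.** Draw independent $\iota_i\sim\operatorname{Bernoulli}(q_i)$ and form
$$\tilde g=\hat g_I+\sum_{i<I}\frac{\iota_i}{q_i}\big(\hat g_i-\hat g_{i+1}\big).$$
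Each occurrence of an estimator is an independent copy, computed only if its coefficient is nonzero.

The means telescope to $\mathbb E\hat g_0$. So $\tilde g$ has bias at most $\alpha_0$, and $\|\mathbb E\tilde g\|\le4LR$. By independence,
$$\mathbb E\|\tilde g\|^2\le16L^2R^2+\alpha_I^2+\sum_{i<I}\frac{9\alpha_i^2}{q_i}\le20\,T\alpha_0^2 .$$

**Accuracy guarantee.** Run $T$ projected stochastic gradient steps on the ball of radius $R$. Start at $x_0=0$, use step size $\gamma=R/(5T\alpha_0)$, and output the average $\bar x$ of $x_0,\dots,x_{T-1}$. Expanding $\|x_{t+1}-x^\star\|^2$ and summing gives
$$\sum_{t<T}\mathbb E\langle\tilde g_t,x_t-x^\star\rangle\le\frac{R^2}{2\gamma}+\frac\gamma2\cdot20T^2\alpha_0^2\le5RT\alpha_0 .$$
The bias contributes at most $2R\alpha_0$ per step. By convexity,
$$\mathbb Ef(\bar x)-f(x^\star)\le7R\alpha_0+\frac\varepsilon{40}\le\frac\varepsilon{10}.$$

**Complexity.** Let $N_0$ be the cost bound of Proposition 4.1 at $\alpha_0$. The bound at level $i$ is $16^{-i}N_0$. The expected number of evaluations is therefore at most
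$$\sum_{i<I}8^i\cdot2\cdot16^{-i}N_0\le4N_0\le Cp^4\,\frac{d^2(\sigma^2+\delta^2)}{\varepsilon^2}\lambda^2 .$$
The quantities $T$, $m$ and (9) are bounded by polynomials in $d$, $\kappa$ and $\sigma/\varepsilon$. So is the expected total number of calls.

Abort the run if either count would exceed ten times its bound in expectation. By three applications of Markov's inequality, the probability of aborting or of returning a point with suboptimality above $\varepsilon$ is at most $3/10$. ∎

## D Limits of a Helper: Proof of Theorem 5.1

### D.1 The hard objective

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\pi(y)=\chi(\|y\|)\,y$, so that $\|\pi(y)\|\le\min\{2,\|y\|\}$.

There is an absolute constant $A\ge1$ with the following property. For $\|w\|\le2$, the gradient and Hessian of $y\mapsto\langle w,\pi(y)\rangle$ have Euclidean and operator norms at most $A$. Set $\beta=1/(64A^2)$.

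For $D\ge1$ and $1\le\|w\|\le2$, let $b=\beta/D$ and define
$$\Lambda(y)=\begin{cases}\frac12\|y\|^2,&\|y\|\le2,\\ 2\|y\|-2,&\|y\|>2,\end{cases}$$
$$F^\circ(y)=\Lambda(y)-b\langle w,\pi(y)\rangle,\qquad W(y)=2\|y-Dw\|^2-\frac\beta2 .$$
Let $F$ be the largest convex function below $\min\{F^\circ,W\}$.

**Lemma D.1.** The function $F$ is $3$-Lipschitz, has a $4$-Lipschitz gradient, and attains its minimum $-\beta/2$ at $Dw$. Moreover,
$$|\langle w,y\rangle|\le b\|y\|\quad\Longrightarrow\quad F(y)=F^\circ(y)\ge-\beta/32 .$$

*Proof.* **Regularity.** The function $F^\circ$ is $C^1$, and $bA\le\frac14$. Its Hessian lies between $\frac34I$ and $\frac54I$ for $\|y\|<2$, and between $0$ and $I$ for $\|y\|>2$. Hence $F^\circ$ is convex and $4$-smooth. It is also $3$-Lipschitz.

The convex conjugate of $F$ is the maximum of the conjugates of $F^\circ$ and $W$. Both are $\frac14$-strongly convex, and the first is infinite outside the ball of radius $3$. Their maximum has both properties. Therefore $F$ is $4$-smooth and $3$-Lipschitz.

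**Minimum.** For $\|y\|\le2$,
$$F^\circ(y)\ge\tfrac12\|y\|^2-2b\|y\|\ge-2b^2\ge-\beta/32 .$$
Elsewhere $F^\circ$ is positive. Thus $F\ge-\beta/2$, with equality at $Dw$.

**Agreement on the cone.** Let $|\langle w,y\rangle|\le b\|y\|$. It suffices to show that the tangent plane of $F^\circ$ at $y$ lies below $W$. It is then an affine minorant of both functions, which forces $F(y)=F^\circ(y)$.

For $\|y\|>2$, this plane is also the tangent plane at $2y/\|y\|$. So we may assume $\|y\|\le2$. Write $v=\nabla F^\circ(y)=y-b\,n$, where $n$ is the gradient of $\langle w,\pi(\cdot)\rangle$ at $y$. The plane lies below $W$ exactly when
$$\langle v,y\rangle-F^\circ(y)-D\langle v,w\rangle-\tfrac18\|v\|^2\ \ge\ \beta/2.\tag{10}$$

Strong convexity on the ball and $F^\circ(0)=0$ give $\langle v,y\rangle-F^\circ(y)\ge\frac38\|y\|^2$. We also have
$$D\langle v,w\rangle\le\beta\|y\|-\beta\langle n,w\rangle,\qquad\tfrac18\|v\|^2\le\tfrac14\|y\|^2+\frac\beta{256}.$$
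The left side of (10) is therefore at least
$$\tfrac18\|y\|^2-\beta\|y\|+\beta\langle n,w\rangle-\frac\beta{256}.$$

- If $\|y\|\le1$, then $n=w$, and this is at least $-2\beta^2+\beta-\beta/256\ge\beta/2$.
- If $1<\|y\|\le2$, it is at least $\frac18-2\beta-2A\beta-\beta/256\ge\beta/2$.

This proves (10). ∎

### D.2 Adaptive linear measurements

**Lemma D.2.** Let $w\sim\mathcal N(0,\frac2dI_d)$, $\varsigma\ge0$ and $t>0$. A randomized procedure adaptively chooses at most $N$ unit vectors $e_i$ and observes $\langle w,e_i\rangle+\varsigma\zeta_i$. Each $\zeta_i$ is standard normal given $w$, $e_i$ and the past. The procedure then outputs a vector $y$. If
$$N\le\frac{dt^2}{32}\Big(1+\frac{d\varsigma^2}2\Big),\tag{11}$$
then
$$\mathbb P\big(|\langle w,y\rangle|>t\|y\|\big)\le3e^{-dt^2/64}.$$

*Proof.* Condition on the procedure's random seed, and put $\gamma=2/d$. The posterior law of $w$ is always Gaussian, say $\mathcal N(\mu,\Sigma)$, with $\Sigma\preceq\gamma I$. A measurement along $e$ lowers $\operatorname{tr}\Sigma$ by
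$$\frac{\|\Sigma e\|^2}{e^\top\Sigma e+\varsigma^2}\le\frac{\gamma\,e^\top\Sigma e}{e^\top\Sigma e+\varsigma^2}\le\frac\gamma{1+\varsigma^2/\gamma}.$$
If the denominator vanishes, the posterior does not change. By (11), the final posterior satisfies
$$\operatorname{tr}(I-\Sigma/\gamma)\le dt^2/32 .$$

The Gaussian integral formula gives
$$\mathbb E\big[e^{\|w\|^2/(4\gamma)}\,\big|\,\text{observations}\big]=\det\Big(I-\frac\Sigma{2\gamma}\Big)^{-1/2}\exp\Big(\frac1{4\gamma}\,\mu^\top\Big(I-\frac\Sigma{2\gamma}\Big)^{-1}\mu\Big).$$
Since $\det(2I-\Sigma/\gamma)\le e^{\operatorname{tr}(I-\Sigma/\gamma)}$, the right side is at least
$$2^{d/2}\,e^{-dt^2/64}\,e^{d\|\mu\|^2/8}.$$
The left side has mean $2^{d/2}$. Hence $\mathbb Ee^{d\|\mu\|^2/8}\le e^{dt^2/64}$, and Markov's inequality gives
$$\mathbb P(\|\mu\|>t/2)\le e^{-dt^2/64}.$$

Given the observations, $\langle w-\mu,y\rangle$ is a centered Gaussian with variance at most $\gamma\|y\|^2$. Its absolute value exceeds $t\|y\|/2$ with probability at most $2e^{-dt^2/16}$. Adding the two bounds proves the lemma. ∎

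### D.3 Completing the proof

We may assume $\delta\le\varepsilon$. Replacing a larger $\delta$ by $\varepsilon$ shrinks the class of instances and changes neither $k$ nor $\min\{1,\lambda\}$.

**Parameter choices.** Set
$$D^2=\min\Big\{\frac{\beta\kappa}{64},\frac\varepsilon\delta\Big\},\qquad r=\frac R{2D},\qquad S=\frac{4\varepsilon}\beta,\qquad t=\frac{\beta\delta D}\varepsilon,\qquad\varsigma=\frac{\sigma D}{8\varepsilon}.$$
For $\kappa\ge64/\beta$, we have $D\ge1$. We also have $t\le b$ and $D^2\asymp(\varepsilon/\delta)\min\{1,\lambda\}$. Therefore
$$dt^2\asymp k,\qquad d^2t^2\varsigma^2\asymp\frac{d^2\sigma^2}{\varepsilon^2}\min\{1,\lambda\}^2.\tag{12}$$

**The instance.** Write $y=x/r$, and call $x$ *quiet* if $|\langle w,y\rangle|\le t\|y\|$. For $1\le\|w\|\le2$ and $\xi\sim\mathcal N(0,I_d)$, define
$$f(x)=SF(y),\qquad f_\xi(x)=f(x)-\frac\sigma2\langle\xi,\pi(y)\rangle,\qquad h(x)=\begin{cases}S\Lambda(y),&x\text{ quiet},\\ f(x),&\text{otherwise}.\end{cases}$$
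Lemma D.1 gives the following.

- The function $f$ is convex, with smoothness constant $4S/r^2\le L$ and Lipschitz constant $3S/r\le3\sqrt{L\varepsilon/\beta}$. Its minimizer $rDw$ has norm at most $R$.
- The samples are differentiable and unbiased, with variance at most $\sigma^2$.
- We have $|h-f|\le2Sbt=8\beta\delta\le\delta/2$ everywhere, so Assumption 3 holds.
- Every quiet point has suboptimality at least $S(\beta/2-\beta/32)>\varepsilon$.

At quiet points the oracles take the form
$$h(x)=S\Lambda(y),\qquad f_\xi(x)=S\Lambda(y)-Sb\,\langle w+\varsigma\xi,\pi(y)\rangle.\tag{13}$$

**An idealized run.** Suppose that $N$ satisfies (11), and draw $w\sim\mathcal N(0,\frac2dI_d)$. Run the algorithm with its budget enforced, and answer *all* its calls by (13). In this run, helper calls reveal nothing, and evaluations are linear measurements of $w+\varsigma\xi$.

To handle reuse of a sample $\xi$, remove from $\pi(y)$ its projection onto the measurement vectors already used with that sample. If nothing remains, the answer is already known. Otherwise let $e$ be the normalized remainder. The new information is exactly
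$$\langle w,e\rangle+\varsigma\langle\xi,e\rangle .$$
Given $w$ and the past, $\langle\xi,e\rangle$ is standard normal, because $\xi$ has been observed only in directions orthogonal to $e$.

Lemma D.2 thus applies to each queried point and to the output. There are at most $2Q+1$ such points. The probability that one of them is not quiet is at most
$$3(2Q+1)\,e^{-dt^2/64}\le\tfrac1{10},$$
by (12) and the hypothesis $k\ge C\log(2Q)$.

The variable $\|w\|^2$ has mean $2$ and variance $8/d$. Since $d\ge k$ is large, Chebyshev's inequality gives $\mathbb P(\|w\|\notin[1,2])\le8/d\le\frac1{10}$.

**The actual run.** Use the same $w$, samples and random seed for the actual run. With probability at least $4/5$, the instance is valid and every point of the idealized run is quiet. On this event the two runs coincide, by induction over the calls. The output is then quiet, so its suboptimality exceeds $\varepsilon$.

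Averaging over $w$, there is a valid instance on which the algorithm fails with probability at least $4/5$. An algorithm that solves the problem must therefore violate (11). By (12),
$$N>\frac{dt^2}{32}\Big(1+\frac{d\varsigma^2}2\Big)\ge c\left(k+\frac{d^2\sigma^2}{\varepsilon^2}\min\{1,\lambda\}^2\right).\qquad\blacksquare$$
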